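# Learning by Forgetting Can Be Exponentially Slower in Monte-Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The online planning algorithm BRUE estimates action values by averaging the returns of a policy that is still being learned. Early returns are biased, so the variant BRUE(α) keeps only the most recent α fraction of them. We ask how much this forgetting can cost, and show that the cost can be exponential in the horizon $H$. For every $\alpha\in(0,1)$ we construct Markov decision processes of polynomial size, with constant action gaps, that BRUE solves in $\mathrm{poly}(H)$ iterations, while BRUE(α) still recommends a wrong action after $e^{\Omega(H)}$ iterations. The separation rests on two results. Without forgetting, the nodes of the search graph are no-regret learners, so their errors add up along the horizon. This yields an instance-dependent, gap-free bound on simple regret. With forgetting, a constant number of nodes can multiply the duration of an error by a fixed factor without reducing its size.

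## 1. Introduction

A Markov decision process (MDP) $\langle S,A,Tr,R\rangle$ consists of states, actions, transition probabilities and rewards. In online planning, an agent at state $s_0$ with $H$ steps to go simulates trajectories until it is interrupted, and then recommends one action $a$. Its loss is the *simple regret* $V^*(s_0)-Q^*(s_0,a)$.

The widely used UCT algorithm (Kocsis & Szepesvári, 2006) guarantees only polynomial decay of this loss, and its initial phase can be extremely long (Coquelin & Munos, 2007). Feldman and Domshlak (2012, 2014) obtained exponential decay with BRUE, which explores uniformly down to a switching point and acts greedily below it. The main difficulty in their analysis is that returns are biased by mistakes at deeper nodes. The bias fades with time, so they also proposed BRUE(α), which discards old returns. They proved that it retains an exponential rate, and argued from their upper bounds that forgetting is beneficial.

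Those bounds are at least exponential in $H$ on every instance, as is the root-gap bound for the later MDP-GapE algorithm (Jonsson et al., 2020). They cannot distinguish the cost of reaching deep nodes from the cost of passing information back up. They therefore leave open a basic question: **if BRUE solves a problem quickly, must BRUE(α) also solve it quickly?**

We show that it need not, however close α is to 1. Both algorithms explore in exactly the same way, and in our examples they reach every decision node with probability $\Omega(1/H)$. The exponential gap is caused by forgetting alone.

Two lines of earlier work are closest to ours. First, bounded recall can cause linear regret in repeated games (Zapechelnyuk, 2008; Schneider & Vodrahalli, 2024). There an adversary supplies the changing payoffs. Our environment is fixed, so the algorithm must generate the misleading payoffs itself, and keep doing so for an exponentially long time. Second, BRUE is a form of optimistic policy iteration (Tsitsiklis, 2002). Oliviers and Vinnicombe (2026) show that the noise-free dynamics of such methods improve the policy monotonically when the actions at each state are updated equally. Our construction exploits the failure of this property under a sliding window.

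## 2. Monte-Carlo Planning with BRUE and BRUE(α)

Rewards lie in $[0,1]$. A *node* is a state together with a depth at which it is reachable from $s_0$. Node $x$ has $K_x$ actions, and it is a *choice node* if $K_x\ge2$. Rollouts end at a sink or after $H$ steps.

The iterations are grouped into *sweeps*. A sweep has one iteration for each depth $i=H-1,\dots,0$, in that order.

- The rollout starts at the root and takes uniformly random actions at depths $0,\dots,i$.
- At greater depths it takes an action maximizing the estimate $\widehat Q$, with uniform tie-breaking. Estimates are initially $-\infty$.
- Only the node/action pair at depth $i$ is updated. It records the return obtained from that point on.

If a pair has recorded $m$ returns, BRUE(α) sets $\widehat Q$ to the mean of the last $\lceil\alpha m\rceil$ of them. (Including one more term in the sum, as the original update formula does, affects none of our arguments about $\alpha<1$.) BRUE is the case $\alpha=1$. Both recommend a root action maximizing $\widehat Q$.

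Let $\pi_t$ be the greedy policy after sweep $t$. Let $w_x$ be the probability that uniformly random play visits $x$, and put $p_x=w_x/K_x$.

**Lemma 1 (Locality).** *Fix a node $x$, and condition on the random draws of all iterations, in all sweeps, that are assigned to depths greater than that of $x$. Then all values $Q^{\pi_t}(x,a)$ are determined, and the updates at $x$ are independent across sweeps. In sweep $t$, each pair $(x,a)$ is updated with probability $p_x$, with a return of mean $Q^{\pi_t}(x,a)$.*

**Proof:** Exploration ignores the estimates, and each iteration updates one depth. Hence the conditioned draws determine all deeper estimates at all times. Within a sweep these are updated before $x$, and the iteration for the depth of $x$ uses fresh draws. ∎

## 3. Upper Bounds on Simple Regret without Forgetting

Fix a deterministic optimal policy $\pi^*$, and let $w^*_x$ be the probability that it visits $x$. Suppose that returns from $x$ lie in $[0,b_x]$. Define

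$$\Gamma=\sum_{\text{choice nodes }x} w^*_x\,\frac{b_xK_x}{\sqrt{p_x}} .$$

**Theorem 2.** *Suppose that $w_x\le1/2$ at every choice node other than the root. There is a universal constant $c>0$ such that, for all $\varepsilon>0$, the simple regret $r_n$ of BRUE after $n$ iterations satisfies*

$$\mathbb P\{r_n>\varepsilon\}\le 2\exp\!\big(-c\,\lfloor n/H\rfloor\,\varepsilon^2/\Gamma^2\big).$$

Three comments help to place this bound. First, the condition on $w_x$ holds whenever the search graph is a tree with a choice at the root. On any MDP, it can be replaced by discarding each update with probability $1/2$, which halves $p_x$.

Second, neither action gaps nor the smallest transition probability appear. Suppose there are at most $K\ge2$ actions per state and $B$ outcomes per action. At depth $i$ we have $p_x\ge w_x^*K^{-i-1}$, $\sum_x\sqrt{w_x^*}\le B^{i/2}$ and $b_x\le H-i$. Thus $\Gamma^2=O(K^3(BK)^{H-1})$.

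Third, Γ is a sum of local terms, with no factor that compounds from level to level. It is polynomial whenever $K$ and the relevant $1/p_x$ are polynomial. This is the property our separation needs.

The proof, in Appendix A, reduces the theorem to a statement about one node.

**Lemma 3.** *Consider $N$ independent rounds and $K\ge2$ arms. In each round at most one arm is sampled, each with probability $p$, where $Kp\le1/2$. A sample of arm $a$ in round $t$ has an arbitrary fixed law $\nu_{t,a}$ on $[0,1]$, with mean $q_t(a)$. Let $m_t(a)$ be the mean of its samples up to round $t$, or $0$ if there are none. For every arm $a^*$ and every $\Lambda\ge1$, with probability at least $1-Ce^{-\Lambda}$,*

$$\sum_{t=1}^N\Big(q_t(a^*)-\min_{b\in\arg\max m_t}q_t(b)\Big)\le CK\sqrt{N\Lambda/p},$$

*where $C$ is universal.*

Following the empirical leader therefore has no regret, because the randomness of exploration perturbs it enough. This idea comes from Devroye, Lugosi and Neu (2013) and especially from Li and Tewari (2018), whose multi-scale use of the Littlewood–Offord inequality we adapt. Their arms share one set of sampled rounds. Here the arms are sampled at different times and compared by empirical means, and we need a sub-Gaussian tail.

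## 4. Lower Bounds on Simple Regret with Forgetting

Our main result is the following.

**Theorem 4.** *For every $\alpha\in(0,1)$ there is $c>0$ such that, for every sufficiently large $H$, some MDP with horizon $H$ has the following properties.*

1. *It has $O(H^2)$ states. One state has at most $H^4$ actions, and the others have at most two. Returns lie in $\{0,1\}$, and nonzero transition probabilities are at least $c/H$. At each choice node, one action is better than all others by at least $c$.*
2. *For every $n$, BRUE recommends a suboptimal action after $n$ iterations with probability at most $2\exp(-cn/H^{14})$.*
3. *With probability $1-o(1)$ as $H\to\infty$, BRUE(α) recommends a suboptimal action after $n$ iterations for **all** $n$ with $H^5\le n\le e^{cH}$.*

This is compatible with the exponential rate of BRUE(α) at a fixed horizon. It shows that the time before that rate takes effect can change from polynomial to exponential. We have not optimized the polynomial exponents. We describe the construction here and prove its properties in Appendix B.

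### 4.1 How a Window Prolongs an Error

Put $\rho=1-\alpha$, and define the *window average* of a function of time by

$$\bar f(t)=\frac1{\alpha t}\int_{\rho t}^{t}f(u)\,du .$$

We work with costs. Up to sampling noise, BRUE(α) selects the action whose cost has the smallest window average. Let $s_T$ be the indicator of $(0,T)$, which represents an error that is corrected at time $T$. Then $\bar s_T(t)$ equals $1$ up to $T$, equals $(T-\rho t)/(\alpha t)$ on $[T,T/\rho]$, and vanishes afterwards.

Suppose a node chooses between $s_T$ and a constant cost $\theta<1$. It takes the constant until time $\gamma T$, where

$$\theta=\theta(\gamma):=(1/\gamma-\rho)/\alpha,\qquad 1<\gamma<1/\rho .$$

The error lasts longer but becomes smaller. With full averaging it would last until $T/\theta>\gamma T$, so here forgetting helps.

To prolong an error without shrinking it, we need a *decoy*: an alternative that costs $1$ but whose window average is below $1$. Its cost must have dipped recently, and the parent must not have selected it during the dip. We hide the dip behind an earlier excess cost, which later leaves the window.

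Fix numbers

$$1<\gamma_0<\gamma_1<\gamma_2<1/\rho,\qquad \gamma_1/\rho<j_1<j_2<j_3<\gamma_2/\rho .$$

For small $\eta>0$, put

$$f=1-\eta^4+\eta s_{\gamma_0}+\eta^3s_{\gamma_2},\qquad g=1+\eta^2s_{\gamma_1}.$$

Let $D$ equal $g$ where $\bar g<\bar f$, and $f$ elsewhere.

**Lemma 5 (Decoy).** *For all sufficiently small η, the following hold.*

*(i) The function $\bar g-\bar f$ has exactly three zeros, all simple, with*

$$\gamma_2<z_0<\gamma_0/\rho<z_1<\gamma_1/\rho<j_3<z_2<\gamma_2/\rho.$$

*It is a nonzero constant near $0$ and near $\infty$. Apart from endpoints,*

| $t$ | $(0,\gamma_1)$ | $(\gamma_1,z_0)$ | $(z_0,z_1)$ | $(z_1,z_2)$ | $(z_2,\infty)$ |
|---|---|---|---|---|---|
| $D(t)$ | $1+\eta^2$ | $1$ | $1-\eta^4$ | $1$ | $1-\eta^4$ |

*(ii) We have $\inf_{(0,z_1]}\bar D>1$. On $[\gamma_1/\rho,z_2]$ we have $\bar D(t)=1-\mu/(\alpha t)$, where $\mu=\eta^4(z_1-z_0)$.*

*(iii) We have $j_2+\mu<j_3$ and $(j_2-\rho j_3)/(\alpha j_3)<1-\eta^4$.*

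*(iv) There are an integer $\ell\ge1$ and a number $r>1$ with $r^{\ell+1}=r^\ell+\mu$ and $j_1<r^\ell<j_2$.*

A decoy built from an error ending at $T$ will extend another error, ending at $T'\in[j_1T,j_2T]$, until $T'+\mu T$. Using earlier errors to build the decoys gives the recurrence $T_{k+1}=T_k+\mu T_{k-\ell}$, which is solved by $r^k$.

### 4.2 The MDP

There are two sinks, *win* and *lose*. Entering *win* gives reward $1$, and all other rewards are $0$. The *cost* of a node or action is its probability of leading to *lose*.

An action written $c_0+\sum_ic_iy_i$ moves to *lose* with probability $c_0$, to node $y_i$ with probability $c_i$, and to *win* otherwise. A *gate* $[a\mid b]$ is a node with the two actions $a$ and $b$. Some nodes are assigned a *height*. If $y$ has height $h_y$, the *delay gate*

$$\mathrm{Del}_\gamma(y)=[\,y\mid\theta(\gamma)h_y\,]$$

has height $\theta(\gamma)h_y$.

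Take η small enough for Lemma 5 and for $\sum_i\eta/\theta(\gamma_i)\le1/2$. Let $L=\lfloor H/6\rfloor$. The nodes are as follows.

- **Source.** It has height $1$ and $L^4$ actions. One leads to *win*, and the others lead to *lose*.
- **Initial nodes.** For each $k=0,\dots,\ell$, apply three successive delay gates with $\gamma=(r^k/\rho)^{1/3}$ to the source. This γ lies in $(1,1/\rho)$ because $r^\ell<\rho^{-2}$. Call the last gate $v_k$ and its height $h_k$. Put $h=\min(1/2,h_0,\dots,h_\ell)$. The node $x_k$ has height $h$ and the single action $(h/h_k)v_k$.
- **Relays.** For $k=\ell,\dots,L-1$, create the gates $e_{k,i}=\mathrm{Del}_{\gamma_i}(x_{k-\ell})$ for $i=0,1,2$, and
$$y_k=\Big[\,h(1-\eta^4)+\tfrac{\eta}{\theta(\gamma_0)}e_{k,0}+\tfrac{\eta^3}{\theta(\gamma_2)}e_{k,2}\;\Big|\;h+\tfrac{\eta^2}{\theta(\gamma_1)}e_{k,1}\Big],\qquad x_{k+1}=[\,x_k\mid y_k\,].$$
The node $x_{k+1}$ has height $h$.
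- **Dispatcher.** The node $u$ has one action, which leads to a uniformly random node among those above.
- **Root.** It is the gate $\big[\tfrac14u+\tfrac12x_L\;\big|\;\tfrac h4+\tfrac14u\big]$.

These at most $6L$ nodes form an acyclic graph. Give them consecutive depths in topological order. Subdivide edges that skip depths with single-action states, so that each node occurs at only one depth.

Write $y(t)$ for the cost of $y$ under $\pi_{\lceil t\rceil}$, and likewise for actions. Let $T^*$ be the number of sweeps before the one in which the winning action of the source is first updated. For a sufficiently small constant $\kappa>0$, set

$$\zeta=\kappa/L,\qquad t_0=L^3\ln^2L,\qquad t_1=3t_0/\rho^3 .$$

**Lemma 6.** *With probability $1-o(1)$, the following event $\mathcal E$ occurs. The source is updated within the first $\lfloor t_0\rfloor$ sweeps, and $t_1\le T^*<\infty$. For all $t\ge t_0$ and every action $a$ of every gate, the estimated cost $1-\widehat Q$ after sweep $\lceil t\rceil$ is within ζ of $\bar a(t)$.*

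**Lemma 7.** *On $\mathcal E$, throughout $[\rho t_1,T^*]$, every node with a height has cost equal to that height, and every $y_k$ has cost $h(1+\eta^2)$.*

From now on, redefine these cost functions on $(0,\rho t_1)$ to have the same constant values. This changes no window average at times $t\ge t_1$.

**Definition 1.** A node $y$ of height $h_y$ is a *β-step at $T$* if $0\le y\le h_y$, $y=h_y$ before $(1-\beta)T$, $y=0$ after $(1+\beta)T$, and $\int_0^\infty y=h_yT$.

**Lemma 8.** *There are constants $\beta_0,C>0$, independent of κ, $k$ and $L$, such that the following hold on $\mathcal E$ for large $L$.*

*(i) If the input of a delay gate with parameter γ is a $\beta_0$-step at $T$, then the gate is a $C\zeta$-step at a time within $C\zeta T$ of $\gamma T$.*

*(ii) If $x_{k-\ell}$ and $x_k$ are $\beta_0$-steps at $T$ and $T'$, with $j_1\le T'/T\le j_2$, then $x_{k+1}$ is a $C\zeta$-step at a time within $C\zeta T$ of $T'+\mu T$.*

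The width of each output step is bounded independently of the widths of the inputs. This prevents sampling noise from being amplified along the chain.

## 5. Summary

Averaging all returns gives BRUE a no-regret property under which errors add along the horizon. Discarding any fixed fraction of the oldest returns destroys this protection. A mistake that is corrected at its origin in polynomial time can then persist at the root for exponential time.

The result concerns the worst case, and it does not deny that forgetting helps on particular domains. It also does not cover the permissive update rule used in the experiments of Feldman and Domshlak (2012). Our construction relies on the relative weight of two recorded returns changing as they age. It remains to be seen whether schemes that fix these relative weights, such as giving the $i$-th return a weight proportional to $i$, keep both the benefit of forgetting and the guarantee of Theorem 2.

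## Appendix A. Proof of Theorem 2

Here $C$ denotes universal constants that may change from line to line. We use three standard facts.

- **Bernstein–Freedman inequality** (Freedman, 1975). Suppose a martingale starts at $0$, has increments bounded by $b$, and has total conditional variance at most $v$. Then its maximum absolute value exceeds $C(\sqrt{v\Lambda}+b\Lambda)$ with probability at most $2e^{-\Lambda}$.
- **Littlewood–Offord inequality** (Erdős, 1945). If $|v_1|,\dots,|v_G|\ge\delta$, a uniformly random subset sum lies in any given interval of length less than δ with probability at most $2^{-G}\binom G{\lfloor G/2\rfloor}\le(1+G)^{-1/2}$.
- **Sub-Gaussian norm** (Vershynin, 2018, §2.5). The quantity $\|X\|=\inf\{v:\mathbb Ee^{X^2/v^2}\le2\}$ is a norm, and $\mathbb P\{|X|>\varepsilon\}\le2e^{-\varepsilon^2/\|X\|^2}$. If $\mathbb P\{|X|>v\sqrt\Lambda\}\le Ce^{-\Lambda}$ for all $\Lambda\ge1$, then $\|X\|=O(v)$.

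In the setting of Lemma 3, let $J_t$ be the arm sampled in round $t$, if any, and $X_t$ its sample. Let $n_t(a)$ count the samples of $a$, and let $\mathcal F_t$ be the history. For any sampling probability $p$,

$$\mathbb P\Big\{\Big|m_N(a)-\frac1N\sum_tq_t(a)\Big|>C\sqrt{\frac{\Lambda}{pN}}\Big\}\le4e^{-\Lambda}.\tag{1}$$

Indeed, if $\Sigma$ is the sum of the samples of $a$, then $pN$ times the difference equals $\big(\Sigma-p\sum_tq_t(a)\big)-m_N(a)\big(n_N(a)-pN\big)$. Bernstein's inequality gives (1) for $\Lambda\le pN$, and otherwise (1) is trivial.

To measure near ties, define

$$\tau_t(a)=\max_{b\ne a}m_{t-1}(b),\qquad Z_t(a)=n_{t-1}(a)\big(m_{t-1}(a)-\tau_t(a)\big)=\sum_{u<t:\,J_u=a}\big(X_u-\tau_t(a)\big),$$

$$\phi_t^a(x)=|x-\tau_t(a)|\cdot\mathbf 1\{|Z_t(a)|\le|x-\tau_t(a)|\}.$$

Put $O_t=\phi_t^{J_t}(X_t)$, with $O_t=0$ if no arm is sampled. Put $Y_t=\sum_a\int\phi^a_t\,d\nu_{t,a}$ and $U_t=O_t+pY_t$. Then $\mathbb E[O_t\mid\mathcal F_{t-1}]=pY_t$ and $0\le U_t\le2$.

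**Proposition 9 (Near ties).** *For $1\le\Lambda\le pN$, with probability at least $1-e^{-\Lambda}$, we have $\sum_{t\le N}U_t\le CK\sqrt{pN\Lambda}$.*

**Proof:** We first show that, for all $s$ and $m$,

$$\mathbb E\Big[\sum_{s<t\le s+m}Y_t\;\Big|\;\mathcal F_s\Big]\le CK\sqrt{m/p}.\tag{2}$$

Fix an arm $a$ and omit it from the notation. For each $j\ge0$, partition $[0,1]$ into $2^{j+2}$ intervals $I$ of equal length. If $x\in I$ and $|x-\tau_t|>2^{-j-1}$, then $\operatorname{dist}(\tau_t,I)\ge2^{-j-2}$. Hence

$$\int\phi_t\,d\nu_t\le\sum_{j\ge0}2^{-j}\sum_I\nu_t(I)\,\mathbf 1_{E_{t,j,I}},\qquad E_{t,j,I}=\big\{\operatorname{dist}(\tau_t,I)\ge2^{-j-2},\ |Z_t|\le2^{-j}\big\}.$$

Generate each round $u\in(s,t)$ as follows. Each other arm is sampled with probability $p$. With probability $2p$ the round is instead *open*, which is possible because $(K+1)p\le1$. An open round draws $V_u\sim\nu_u$ and records it for $a$ if a fair coin lands heads.

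Let $G$ count the open rounds with $V_u\in I$. Condition on everything before round $t$ except the coins of these $G$ rounds. This fixes $\tau_t$ and makes $Z_t$ a constant plus a random subset sum. By the Littlewood–Offord inequality, $E_{t,j,I}$ has conditional probability at most $9(1+G)^{-1/2}$.

Now $G$ is a sum of independent indicators with mean $2pk_t$, where $k_t=\sum_{s<u<t}\nu_u(I)$. Thus

$$\mathbb E\frac1{1+G}=\int_0^1\mathbb Ez^G\,dz\le\int_0^1e^{-2pk_t(1-z)}dz\le\min\Big(1,\frac1{2pk_t}\Big).$$

Jensen's inequality gives $\mathbb P(E_{t,j,I}\mid\mathcal F_s)\le C/\sqrt{p(k_t+1)}$. Since $\nu_t(I)=k_{t+1}-k_t\le1$,

$$\sum_{s<t\le s+m}\frac{\nu_t(I)}{\sqrt{k_t+1}}\le2\sqrt{k_{s+m+1}}.$$

For fixed $j$, the numbers $k_{s+m+1}$ sum to $m$ over the intervals $I$. By Cauchy–Schwarz, scale $j$ contributes at most $C2^{-j/2}\sqrt{m/p}$. Summing over scales and arms proves (2).

For the tail we use the moment argument of Khas'minskii (1959). Split the rounds into at most $\lceil\Lambda\rceil$ blocks of length at most $\lceil N/\Lambda\rceil$. Let $S_t$ be the sum of $U_u$ from $u=t$ to the end of its block. By (2),

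$$\mathbb E[S_t\mid\mathcal F_t]\le W:=CK\sqrt{pN/\Lambda}.$$

Within a block, $S_t^k\le k\sum_{u\ge t}U_uS_u^{k-1}$. Induction on $k$ gives $\mathbb E[S_t^k\mid\mathcal F_t]\le k!\,W^k$, so $\mathbb E[e^{S_t/(2W)}\mid\mathcal F_t]\le2$. Applying this block by block and using Markov's inequality,

$$\mathbb P\Big\{\sum_tU_t>6W\Lambda\Big\}\le2^{\lceil\Lambda\rceil}e^{-3\Lambda}\le e^{-\Lambda}.\qquad∎$$

### Proof of Lemma 3

Put $\varepsilon=K\sqrt{\Lambda/(pN)}$. We must bound the regret by $C\varepsilon N$, so we may assume that ε is below a small universal constant. The first $t_*=\lceil\varepsilon N\rceil$ rounds contribute at most $2\varepsilon N$.

*Counts.* Let $\delta_t=C\varepsilon(N/t)^{3/4}$. Then $\sum_t\delta_t=O(\varepsilon N)$, and $\delta_t\le1/2$ for $t\ge t_*$. Except with probability $Ce^{-\Lambda}$,

$$|n_t(a)-pt|\le\delta_t\,pt\qquad\text{for all }a\text{ and }t_*\le t\le N.\tag{3}$$

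Indeed, for one arm and the range $N2^{-i-1}<t\le N2^{-i}$, the maximal Bernstein inequality bounds the failure probability by $2\exp(-K^2\Lambda2^{i/2})$. Sum this over arms and $i\ge0$.

*Changes of leader.* Let $M_t=\max_am_t(a)$, and let $I_t$ be the first arm maximizing $m_{t-1}$. Put $o_t=M_t-m_t(I_t)$. We claim that, under (3), for $t>t_*$ and every $b\in\arg\max m_t$,

$$t\,o_t\le2O_t/p,\qquad q_t(I_t)-q_t(b)\le Y_t+4O_t.\tag{4}$$

Suppose $a=J_t$ and $\tau_t(a)$ lies weakly between $m_{t-1}(a)$ and $m_t(a)$. Call this a *crossing*. Since $Z_t(a)+X_t-\tau_t(a)=n_t(a)(m_t(a)-\tau_t(a))$, a crossing implies

$$|Z_t(a)|+n_t(a)\,|m_t(a)-\tau_t(a)|=|X_t-\tau_t(a)|=O_t.\tag{5}$$

If $o_t>0$, then either $I_t$ has fallen below its best competitor or another arm has overtaken it. Both are crossings with $o_t=|m_t(a)-\tau_t(a)|$. So (3) and (5) give the first part of (4).

For the second part, let $b\ne I_t$ and $\Delta=M_{t-1}-m_{t-1}(b)$. Every arm satisfies $|q_t(a)-\tau_t(a)|\le\int\phi_t^a\,d\nu_{t,a}+|Z_t(a)|$. Also $m_{t-1}(b)\le\tau_t(I_t)\le\tau_t(b)=M_{t-1}$. Therefore

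$$q_t(I_t)-q_t(b)\le Y_t+\big(n_{t-1}(I_t)+n_{t-1}(b)\big)\Delta .$$

If $\Delta>0$, then $b$ can become a maximizer only if $J_t\in\{I_t,b\}$. When $J_t=I_t$, it must be the best competitor of $I_t$. In either case there is a crossing with $|Z_t(J_t)|=n_{t-1}(J_t)\Delta$. The two counts differ by a factor of at most $3$, so (5) completes the proof of (4).

*Telescoping.* With $\xi_t=\mathbf 1\{J_t=I_t\}$,

$$tM_t-(t-1)M_{t-1}=M_{t-1}+\frac{t\,\xi_t}{n_t(I_t)}(X_t-M_{t-1})+t\,o_t .$$

Define $A_t=M_{t-1}+\xi_t(X_t-M_{t-1}+2\delta_t)/p$. Under (3), summing over $t>t_*$ gives

$$NM_N\le t_*+\sum_{t>t_*}A_t+\frac2p\sum_tO_t .$$

We have $\mathbb E[A_t\mid\mathcal F_{t-1}]=q_t(I_t)+2\delta_t$. The centered terms are bounded by $C/p$ and have conditional variance at most $C/p$. So Freedman's inequality gives $\sum_{t>t_*}A_t\le\sum_{t>t_*}q_t(I_t)+C\varepsilon N$, and (1) gives $NM_N\ge\sum_tq_t(a^*)-C\varepsilon N$. Each fails with probability at most $Ce^{-\Lambda}$.

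Together with (4), these inequalities bound the regret by $C\varepsilon N+(C/p)\sum_tU_t$. Proposition 9 completes the proof. ∎

### Proof of Theorem 2

Let $N=\lfloor n/H\rfloor$. We may assume that $N\ge1$ and that the root $x_0$ is a choice node. Put

$$R_x=\sum_{t\le N}\big(Q^{\pi_t}(x,\pi^*(x))-V^{\pi_t}(x)\big).$$

Returns are nonnegative, so every action selected by BRUE remains a maximizer if unsampled actions are given estimate $0$. Lemmas 1 and 3 therefore give $\|R_x^+\|\le Cb_xK_x\sqrt{N/p_x}$ at non-root choice nodes. At single-action nodes, $R_x=0$.

Let $a^*=\pi^*(x_0)$ and $\tilde q(a)=N^{-1}\sum_tQ^{\pi_t}(x_0,a)\le Q^*(x_0,a)$. As in Even-Dar, Kakade and Mansour (2009), we sum the performance-difference identity (Kakade & Langford, 2002) over sweeps:

$$Q^*(x_0,a^*)-\tilde q(a^*)=\frac1N\sum_{x\ne x_0}w_x^*R_x .$$

The recommendation maximizes the root estimate $m_N$, so

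$$r_n\le\frac1N\sum_{x\ne x_0}w_x^*R_x^++2\sum_a|m_N(a)-\tilde q(a)| .$$

By (1), Lemma 1 and the triangle inequality, $\|r_n\|\le C\Gamma/\sqrt N$. ∎

## Appendix B. Proof of Theorem 4

Constants may now depend on α and on the parameters $\gamma_i,j_i,\eta,\ell,r,h$, which are fixed first. We then choose $\beta_0$, then κ, and finally take $L$ large.

### Proof of Lemma 5

(i) For $t\le\gamma_2$, we have $\bar g-\bar f\le\eta^4+\eta^2-\eta\,\bar s_{\gamma_0}(\gamma_2)$. This is negative for small η, because $\gamma_2<\gamma_0/\rho$. For $t\ge\gamma_2$,

$$\alpha t(\bar g-\bar f)=\eta^4\alpha t-\eta(\gamma_0-\rho t)^++\eta^2(\gamma_1-\rho t)^+-\eta^3(\gamma_2-\rho t)^+.\tag{6}$$

This function is linear between the consecutive points $\gamma_2,\ \gamma_0/\rho,\ \gamma_1/\rho,\ \gamma_2/\rho$. For small η its signs at those points are $-,+,-,+$. Beyond the last point, $\bar g-\bar f=\eta^4$. This gives the three zeros and the table. Moreover, $z_2=\gamma_2/(\rho+\eta\alpha)>j_3$ for small η.

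(ii) On $(0,z_0]$ we have $\bar D\ge1+\eta^2\bar s_{\gamma_1}(z_0)>1$. On $[z_0,z_1]$, since (6) vanishes at $z_1$,

$$\alpha t(\bar D-1)\ge\eta^2(\gamma_1-\rho z_1)-\eta^4z_1\ge\eta^3(\gamma_2-\gamma_1)-2\eta^4z_1>0 .$$

For $t\in[\gamma_1/\rho,z_2]$ we have $\gamma_1\le\rho t<z_0$. The window then contains the whole dip $(z_0,z_1)$ and none of the initial excess, which gives the formula.

(iii) Both inequalities hold strictly in the limit $\eta\to0$.

(iv) Let $F(v)=\ln v/\ln(1+\mu/v)$. As $\mu\to0$,

$$F(j_2)-F(j_1)\sim(j_2\ln j_2-j_1\ln j_1)/\mu\to\infty .$$

By continuity, $F(v)$ is a positive integer ℓ for some $v\in(j_1,j_2)$. Take $r=1+\mu/v$, so that $r^\ell=v$. ∎

### Proof of Lemma 6

The dispatcher ensures that $w_x\ge1/(4H)$ at the source and at every gate. So the source is updated within $\lfloor t_0\rfloor$ sweeps with probability $1-o(1)$, and $T^*$ is almost surely finite. Also $\mathbb P\{T^*<t_1\}\le(t_1+1)/L^4=o(1)$.

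Fix a gate action $a$, whose update probability is $p\ge1/(8H)$, and condition as in Lemma 1. For an integer $t\ge t_0$, consider three quantities:

- the number of its samples up to sweep $t$, with mean $pt$;
- the number of its samples in sweeps $(\rho t,t]$, with mean $\alpha pt+O(1)$;
- the total cost of the latter samples, with mean $\alpha pt\,\bar a(t)+O(1)$.

For $\delta\le1$, all three are within $\delta pt$ of their means, except with probability $6e^{-\Omega(\delta^2pt)}$.

The samples kept by BRUE(α) and the samples from $(\rho t,t]$ are suffixes of the same list. On the above event their lengths differ by $O(\delta pt+1)$. The estimated cost is therefore $\bar a(t)+O(\delta+1/(pt))$. Passing to non-integer $t$ adds $O(1/t)$.

Take δ to be a small constant multiple of ζ. The error is then at most ζ, and the failure probability is at most $6e^{-\Omega(\kappa^2t/L^3)}$. Its sum over all $t\ge t_0$ and the $O(L)$ gate actions is $o(1)$. ∎

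On $\mathcal E$, every gate $[a\mid b]$ consequently obeys the following rule for $t\ge t_0$.

> **(S)** Its cost is $a(t)$ if $\bar a(t)<\bar b(t)-2\zeta$, and $b(t)$ if $\bar b(t)<\bar a(t)-2\zeta$. In all cases its cost lies between $a(t)$ and $b(t)$.

### Proof of Lemma 7

All times in this proof are at most $T^*$. The source has cost at least $1-L^{-4}$, and exactly $1$ from $t_0$ on. By induction through the construction, whatever actions are selected, each delay gate costs at least its height, $y_k\ge h(1+\eta^2)$, and $x_k\ge h$.

By (S), every delay gate therefore takes its constant action from $t_0$ on. From $t_0/\rho$ on, every $y_k$ takes its second action, so $y_k=h(1+\eta^2)$ and every $x_k\le h(1+\eta^2)$.

Put $u_k=\rho^{-2}t_0(1+1/L)^k$. We show that $x_k=h$ from $u_k$ on. This holds for $k\le\ell$. Suppose it holds for some $k\ge\ell$, and let $t\ge u_{k+1}$. At least a $1/(L+1)$ fraction of the window lies after $u_k$, so

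$$\bar x_k(t)\le\bar y_k(t)-\frac{h\eta^2}{L+1}.$$

For small κ the margin exceeds $2\zeta$, and hence $x_{k+1}(t)=x_k(t)=h$. Finally, $u_L<3\rho^{-2}t_0=\rho t_1$. ∎

After the redefinition that follows Lemma 7, (S) holds at non-root gates for all $t>0$: before $t_1$, each has the smaller of two constant costs. The source is a $0$-step at $T^*$.

### Proof of Lemma 8

Rescale time so that $T=1$, and divide costs by the height of the input. The tolerance in (S) becomes $O(\zeta)$.

We use the following observation. Suppose a cost lies between $0$ and its height, equals its height before $v-O(\zeta)$, and vanishes after $v+O(\zeta)$, where $v\ge1$. Then it is an $O(\zeta)$-step at a time $v+O(\zeta)$, namely its integral divided by its height.

(i) Let $y$ be the input. The difference $y-s_1$ is supported on $[1-\beta_0,1+\beta_0]$ and has integral zero. So $\bar y(t)=\bar s_1(t)$ unless $t$ or $\rho t$ lies in that interval. In those two cases, $\bar y(t)$ is $1-O(\beta_0)$ and $O(\beta_0)$, respectively.

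The function $\bar s_1$ crosses $\theta(\gamma)\in(0,1)$ only at γ, with nonzero slope. Only a fixed finite set of parameters γ occurs. For small $\beta_0$, rule (S) therefore selects the constant before $\gamma-O(\zeta)$ and selects $y$ after $\gamma+O(\zeta)$. The input vanishes from $1+\beta_0<\gamma-O(\zeta)$ on, so the observation applies.

(ii) By (i), $e_{k,i}/\theta(\gamma_i)$ lies in $[0,1]$ and equals $s_{\gamma_i}$ outside an $O(\zeta)$-neighborhood of $\gamma_i$. The two actions of $y_k$ thus have window averages $\bar f+O(\zeta)$ and $\bar g+O(\zeta)$, uniformly in $t$. By (S) and Lemma 5(i), $y_k=D$ outside $O(\zeta)$-neighborhoods of $\gamma_1,z_0,z_1,z_2$. Consequently $\bar y_k=\bar D+O(\zeta)$ uniformly.

Using Lemma 5(ii), fix $z'\in(z_1,\gamma_1/\rho)$ with $\inf_{(0,z']}\bar D>1$. Take $\beta_0$ small relative to μ, and such that $(1-\beta_0)j_1>\gamma_1/\rho$. Note that $y_k=1$ on $[z',j_3]$. We follow $x_{k+1}=[x_k\mid y_k]$ through five periods.

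1. For $t\le z'$, we have $\bar x_k=1$, while $\bar y_k$ exceeds $1$ by a constant. The gate takes $x_k$ and costs $1$.
2. For $z'<t<(1-\beta_0)T'$, both actions cost $1$.
3. For $|t-T'|\le\beta_0T'$, we have $\bar x_k\ge1-O(\beta_0)$ and $\bar y_k=1-\mu/(\alpha t)+O(\zeta)$. The gate takes $y_k$ and costs $1$.
4. For $(1+\beta_0)T'<t\le j_3$, we have $x_k=0$ and $y_k=1$. The window contains the whole transition of $x_k$, because $\rho t<\gamma_2<(1-\beta_0)T'$. Hence
$$\alpha t(\bar x_k-\bar y_k)=(T'-\rho t)-(\alpha t-\mu)+O(\zeta)=T'+\mu-t+O(\zeta).$$
The cost is $1$ before $T'+\mu-O(\zeta)$, is $0$ after $T'+\mu+O(\zeta)$, and lies in $[0,1]$ in between. By Lemma 5(iii), this switch occurs before $j_3$.
5. For $t>j_3$, Lemma 5(iii) gives
$$\bar x_k(t)\le\bar x_k(j_3)\le\frac{j_2-\rho j_3}{\alpha j_3}<1-\eta^4\le\bar y_k(t),$$
with a constant margin. The gate takes $x_k$ and costs $0$.

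The observation, with $v=T'+\mu$, completes the proof. ∎

### Proof of Theorem 4

*Property 1.* There are $O(H)$ edges between non-sink nodes, and each is subdivided at most $H$ times. The dispatcher's probabilities are at least $1/H$, and all other transition probabilities are constants.

The source, the delay gates and the $x_k$ have optimal cost $0$. The action gaps are therefore $1$ at the source, the height at a delay gate, $h\eta^4$ at $y_k$, $h(1-\eta^4)$ at $x_{k+1}$, and $h/4$ at the root. The first action of the root is the optimal one.

*Property 2.* Under uniform play, the first transition enters a sink with probability $1/2$, so Theorem 2 applies. We may take $b_x=1$. The gates contribute $O(H^{3/2})$ to Γ. The source has $K_x\le H^4$ and $p_x\ge1/(4H^5)$, so it contributes $O(H^{13/2})$. Taking $\varepsilon=h/8$ proves the claim for $n\ge H$, and for $n<H$ it is trivial.

*Property 3.* Work on $\mathcal E$, with $L$ so large that $C\zeta\le\beta_0$. We prove by induction that $x_k$ is a $C\zeta$-step at some time $T_k$, and that

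$$\sigma_k:=\frac{\rho\,T_k}{r^kT^*}\quad\text{satisfies}\quad|\sigma_k-1|\le C'(k+1)\zeta,\tag{7}$$

where $C'$ does not depend on κ, $k$ or $L$.

For $k\le\ell$, apply Lemma 8(i) three times to the source. Now suppose the claim holds up to some $k$ with $\ell\le k<L$. The errors in (7) are at most $C'\kappa$. Since $j_1<r^\ell<j_2$, a small κ ensures that

$$T_k/T_{k-\ell}=r^\ell\sigma_k/\sigma_{k-\ell}\in[j_1,j_2]\qquad\text{and}\qquad\sigma_{k-\ell}\le2.$$

Lemma 8(ii) applies. Using $\mu/r^{\ell+1}=1-1/r$, it gives

$$\Big|\sigma_{k+1}-\frac1r\,\sigma_k-\Big(1-\frac1r\Big)\sigma_{k-\ell}\Big|\le2C\zeta .$$

A convex combination does not increase the largest error, so (7) holds for $k+1$ provided $C'\ge2C$.

Thus $T_L\ge r^LT^*/2$, and $\bar x_L(t)=h$ for all $t\in[t_1,r^L]$. The dispatcher contributes equally to both root actions. Throughout this interval, the window average of the optimal action's cost therefore exceeds that of the other action by $h/4>2\zeta$. By Lemma 6, BRUE(α) recommends the suboptimal action whenever $t_1\le\lfloor n/H\rfloor\le r^L$.

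Since $t_1=O(H^3\ln^2H)$ and $r^L=e^{\Omega(H)}$, this range includes all $n$ with $H^5\le n\le e^{cH}$, for a suitable $c>0$. ∎
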